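# Summing $2^k-1$ Bits with the Fewest AND Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest known circuits for the sum of $n$ bits have about $4.5n$ binary gates. They use the minimum possible number of AND gates, so their advantage over the textbook $5n$ construction lies entirely in the XOR gates. We ask how many more XOR gates can be saved.

Let $n=2^k-1$. We prove that every circuit summing $n$ bits with the minimum number of AND gates is a network of full adders in which only the linear part has been rearranged. We deduce that such a circuit has at least $4.2(n-k)$ gates. If its AND depth is also minimum, then it has at least $4.5n-4k-\frac12$ gates, and this is exact for every $k\ge2$. In contrast, a further rearrangement does help when counting modulo $5$: we construct circuits of size $13n/3+O(1)$ for every $n$.

## 1 Boolean Circuits

### 1.1 AND Gates and XOR Gates

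We consider circuits whose gates compute binary Boolean operations that depend on both arguments. The *size* of a circuit is its number of gates, and $\operatorname{size}(f)$ is the minimum size of a circuit for $f$. Gates computing $\oplus$ or its negation are *XOR gates*. Gates computing any of the other eight operations are *AND gates*. The *AND depth* is the largest number of AND gates on a directed path.

The function $\operatorname{SUM}_n$ outputs the binary digits $w_0,w_1,\dotsc$ of $x_1+\dotsb+x_n$. It is usually assembled from *full adders*. A full adder replaces three bits $a,b,p$ of equal weight by the sum $s=a\oplus b\oplus p$, of the same weight, and the carry $c=[a+b+p\ge2]$, of twice the weight. We call $a,b,p,s$ the *wires* of the adder and $a\oplus b$, $a\oplus p$, $b\oplus p$ its *differences*. One AND gate, applied to any two differences, suffices for an adder, since

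$$(a\oplus b)\lor(a\oplus p)=c\oplus s. \tag{1}$$

This gives five gates per adder and about $5n$ gates for $\operatorname{SUM}_n$. Demenkov et al. [5] reduced the total to $4.5n$ with a block called MDFA. Kulikov, Pechenev, and Slezkin [9] showed that this block can be found automatically. By resynthesizing small subcircuits with a SAT solver, they turn the standard 12-gate circuit for $\operatorname{SUM}_5$ into an 11-gate circuit that contains MDFA. Their experiments with larger $n$ did not lower the constant $4.5$.

The gate that disappears from $\operatorname{SUM}_5$ is an XOR gate. Both circuits have three AND gates, which is the minimum possible [2]. This suggests a question.

> Suppose that subcircuits of any size may be resynthesized, but the number of AND gates must stay at its minimum. How small can a circuit for $\operatorname{SUM}_n$ become?

### 1.2 New Results

Let $n=2^k-1$ with $k\ge2$. Every circuit for $\operatorname{SUM}_n$ has at least $n-k$ AND gates [2]. We call it *AND-minimal* if it has exactly $n-k$. Every circuit for $\operatorname{SUM}_n$ also has AND depth at least $k-1$, because $w_{k-1}$ has degree $2^{k-1}$ over $\mathbb F_2$.

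- We describe all AND-minimal circuits for $\operatorname{SUM}_n$. Their AND gates correspond to the adders of a network of full adders, and each is applied to two differences of its adder (Theorem 1).
- The minimum size of an AND-minimal circuit for $\operatorname{SUM}_n$ of AND depth $k-1$ is exactly $4.5n-4k-\frac12$. The MDFA construction attains it. With no assumption on depth, an AND-minimal circuit has at least $4.2(n-k)$ gates (Theorem 3).
- Let $\operatorname{MOD}^{5,r}_n(x)=[x_1+\dotsb+x_n\equiv r \bmod 5]$. For all $n$ and $r$, we prove $\operatorname{size}(\operatorname{MOD}_n^{5,r})\le 13n/3+O(1)$ (Theorem 5). The best earlier bound that we know of is the $4.5n+o(n)$ bound for all symmetric functions [5].

The first exact values are as follows.

| $n$ | 3 | 7 | 15 | 31 | 63 | 127 |
|---|---|---|---|---|---|---|
| minimum number of AND gates | 1 | 4 | 11 | 26 | 57 | 120 |
| minimum size at minimum AND count and AND depth | 5 | 19 | 51 | 119 | 259 | 543 |

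Thus, for $n=2^k-1$, any replacement that shrinks the MDFA circuit must increase its number of AND gates or its AND depth, however large the replaced subcircuit is. We prove no new lower bound for circuits with extra AND gates.

### 1.3 Related Work

For unrestricted circuits, Stockmeyer [12] proved $\operatorname{size}(\operatorname{SUM}_n)\ge2.5n-O(1)$. The recent lower bound for counting modulo 3 by Chukhin et al. [4] raises this to $3n-O(\log n)$. We know of no stronger earlier bound for AND-minimal circuits. Red'kin [10] found the exact complexity of adding two numbers. Goncharov, Kulikov, and Levtsov [7] extended the MDFA construction to bits of different weights. Sergeev [11] surveys the area.

Boyar and Peralta [2] determined the minimum number of AND gates for $\operatorname{SUM}_n$ for every $n$. Minimizing AND gates first and XOR gates second is a synthesis method of Boyar, Matthews, and Peralta [1]; Theorem 3 limits what it can achieve for $\operatorname{SUM}_{2^k-1}$. Kojevnikov and Kulikov [8] used lower bounds on the number of AND gates to bound total size.

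Lemma 2 below is a two-point variant of the triangularization of nonsingular ACI-matrices by Brualdi, Huang, and Zhan [3]. We also use Erdős's antichain argument for the Littlewood–Offord problem [6].

## 2 Circuits with the Fewest AND Gates

A *node* is an input or a gate. All outputs considered in this section and in Section 3.1 vanish on the zero input. By negating gates and adjusting their successors, we may assume that all nodes vanish there. Then an XOR gate computes $u\oplus v$, and an AND gate computes $u\lor v$ plus a linear combination of its operands $u,v$. Until Section 3.2, functions and vectors are added over $\mathbb F_2$, and only sums involving weights are integer sums.

The induction requires weighted inputs. Let $\omega_1,\dotsc,\omega_n$ be powers of two with sum $2^k-1$, and let $F(x)=(w_0,\dotsc,w_{k-1})$ be the binary representation of $\sum_t\omega_tx_t$. An *adder network* for $F$ starts from the inputs and applies a full adder to three current bits of equal weight for as long as this is possible. The total weight never changes. Hence the network stops after $n-k$ adders, with the bits $w_0,\dotsc,w_{k-1}$.

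**Theorem 1.** *Let the weights be powers of two with sum $2^k-1$. Every circuit for $F$ has at least $n-k$ AND gates. If it has exactly $n-k$, then there is an adder network for $F$ whose adders are in bijection with the AND gates, such that the operands of each AND gate compute two distinct differences of its adder.*

**Lemma 2.** *Let $e_1,\dotsc,e_M$ be a basis of a vector space over $\mathbb F_2$, where $M\ge1$, and let $d_1,\dotsc,d_M$ be vectors in this space. Suppose that for every set $I$, replacing $e_i$ by $e_i+d_i$ for all $i\in I$ gives a basis. Then some $d_i$ is zero.*

*Proof.* Draw an arc $i\to j$ if $e_j$ occurs in the expansion of $d_i$. If no $d_i$ is zero, there is a directed cycle, possibly a loop. Let $I$ be the vertex set of a shortest one. It has no chords, so every $j\in I$ receives exactly one arc from $I$. Hence $\sum_{i\in I}(e_i+d_i)$ lies in the span of $\{e_j: j\notin I\}$, a contradiction. ∎

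*Proof of Theorem 1.* A *scheme* of length $M$ is a sequence of functions $g_i=u_i\lor v_i$, for $1\le i\le M$, where $u_i$ and $v_i$ are linear combinations of the inputs and $g_1,\dotsc,g_{i-1}$. It computes $F$ if every $w_j$ is a linear combination of the inputs and $g_1,\dotsc,g_M$. The operands of the AND gates of a circuit define a scheme. So it suffices to prove the theorem for schemes.

*Step 1: a family of injective maps.* In these linear combinations, replace each $g_i$ by a formal variable $\gamma_i$. This gives linear maps $Y_i(x,\gamma)\in\mathbb F_2^2$ representing $(u_i,v_i)$ and $W(x,\gamma)\in\mathbb F_2^k$ representing $F$. Call $(x,\gamma)$ *consistent* if $\gamma_i=[Y_i(x,\gamma)\ne0]$ for all $i$. Every $x$ has exactly one consistent extension, and $W$ takes the value $F(x)$ on it.

For nonzero $\eta_1,\dotsc,\eta_M\in\mathbb F_2^2$, consider the linear map

$$A_\eta\colon\mathbb F_2^{n+M}\to\mathbb F_2^{k+2M},\qquad A_\eta(x,\gamma)=(W,\;Y_1+\gamma_1\eta_1,\;\dotsc,\;Y_M+\gamma_M\eta_M).$$

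A point of its kernel is consistent and has $F(x)=0$. Hence $x=0$, and then $\gamma=0$. So $A_\eta$ is injective, which gives $M\ge n-k$.

From now on $M=n-k$, so every $A_\eta$ is invertible. We use induction on $M$. If $M=0$, the weights are $1,2,\dotsc,2^{k-1}$ and the network is empty. Let $M\ge1$.

*Step 2: isolating one gate.* The $n$ columns of $A_\eta$ that correspond to $x$ do not depend on $\eta$. Let $Q$ be the quotient of $\mathbb F_2^{k+2M}$ by their span. For $\zeta\in\mathbb F_2^2$, let $q_i(\zeta)\in Q$ be the image of the vector with $\zeta$ in the block of $Y_i$ and zeros elsewhere. The column of $\gamma_i$ has image $b_i+q_i(\eta_i)$, where $b_i$ does not depend on $\eta$. These $M$ images form a basis of $Q$ for every $\eta$.

Suppose that for every $i$ there is a $\zeta_i$ with $q_i(\zeta_i)\ne0$. Write $\zeta_i=\eta_i+\eta_i'$ with both terms nonzero. Then $e_i=b_i+q_i(\eta_i)$ and $d_i=q_i(\zeta_i)$ contradict Lemma 2.

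Therefore $q_i=0$ for some $i$. This means that there is a linear map $\zeta\mapsto\alpha_\zeta\in\mathbb F_2^n$ with

$$W(\alpha_\zeta,0)=0,\qquad Y_i(\alpha_\zeta,0)=\zeta,\qquad Y_j(\alpha_\zeta,0)=0\quad(j\ne i). \tag{2}$$

*Step 3: this gate is a full adder on three inputs.* Put $y(x)=(u_i(x),v_i(x))$. By (2), adding $(\alpha_\zeta,0)$ to a consistent point preserves every consistency condition except possibly the $i$-th. In particular, $g_1,\dotsc,g_{i-1}$ take the same values at $x$ and at $x+\alpha_\zeta$. Hence

$$y(x+\alpha_\zeta)=y(x)+\zeta,$$

and $y$ takes its four values equally often.

Fix $\zeta\ne0$. If $y(x)\notin\{0,\zeta\}$, then the $i$-th condition is preserved as well, so $F(x+\alpha_\zeta)=F(x)$. Thus at least half of all inputs satisfy

$$\sum_{t\in\operatorname{supp}\alpha_\zeta}(-1)^{x_t}\omega_t=0. \tag{3}$$

Let $r\ge1$ be the size of the support. For $r=1$, equation (3) has no solutions. In general, its solutions in $\{0,1\}^r$ form an antichain. By Sperner's theorem, their density is at most $3/8$ when $r\ge3$. So $r=2$ and the two weights are equal. Moreover, $y(x)\notin\{0,\zeta\}$ holds exactly when the two variables differ, since both events have probability $1/2$.

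The three nonzero vectors $\alpha_\zeta$ sum to zero. Their supports are therefore the three pairs in some triple of variables of equal weight $\omega$, say $x_1,x_2,x_3$. The three functions $[y\notin\{0,\zeta\}]$ are $u_i$, $v_i$, and $u_i+v_i$. Consequently,

$$\{u_i,\;v_i,\;u_i+v_i\}=\{x_1+x_2,\;x_1+x_3,\;x_2+x_3\}.$$

By (1), $g_i=s+c$, where $s$ and $c$ are the sum and the carry of $x_1,x_2,x_3$.

*Step 4: removing the adder.* By (2), every coordinate of $W$, and of $Y_j$ for $j\ne i$, has equal coefficients at $x_1,x_2,x_3$. So these variables enter it only through $s$. Delete the $i$-th step, replace $\gamma_i$ by $s+c$, and regard $s$ and $c$ as inputs of weights $\omega$ and $2\omega$.

The map $x\mapsto(s,c,x_4,\dotsc,x_n)$ is onto. Hence the new scheme computes the binary representation of the weighted sum of its $n-1$ inputs. It has length $(n-1)-k$, and the total weight is still $2^k-1$. The induction hypothesis gives a network for it. Placing the adder on $x_1,x_2,x_3$ in front gives the required network. ∎

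## 3 New Bounds

### 3.1 Sum Function

**Theorem 3.** *Let $n=2^k-1$ with $k\ge2$.*

1. *The minimum size of an AND-minimal circuit for $\operatorname{SUM}_n$ of AND depth $k-1$ is exactly $4.5n-4k-\frac12$.*
2. *Every AND-minimal circuit for $\operatorname{SUM}_n$ has size at least $4.2(n-k)$.*

*Layer $j$* of an adder network consists of the adders whose wires have weight $2^j$. For $0\le j\le k-2$, it has $N_j=2^{k-1-j}-1$ adders, and $\sum_jN_j=n-k$. The adders of layer $j$ form a tree with root $w_j$ and $2N_j+1$ *leaves*. The leaves are the inputs if $j=0$, and the carries of layer $j-1$ otherwise. Layer $k-1$ has no adders and a single leaf $w_{k-1}$.

By (1), an AND gate applied to two differences of an adder computes $c+o$, where $o$ is one of the four wires of the adder. All four choices are possible. We call $o$ the *offset* of the adder.

#### 3.1.1 Upper Bound

We recall the construction of [5] in these terms. Arrange each layer as a chain. An adder that receives the running sum $p$ and two leaves $a,b$ uses four gates: $d=a+b$, $\;p+a$, $\;p+d$, and an AND gate. It needs $b$ only through $d$.

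The number $N_j$ is odd. Split the chain into one single adder and $(N_j-1)/2$ consecutive pairs. For the single adder, one more gate removes the offset. The resulting carry starts the next chain.

In each pair, use the common wire $p$ as the offset of both adders. Their AND gates compute $c+p$ and $c'+p$. One more gate gives $c$. The sum of the two AND gates is $c+c'$, which serves as the gate $d$ of an adder in the next layer.

The circuit is AND-minimal, has AND depth $k-1$, and has size

$$\sum_{j=0}^{k-2}\Bigl(4N_j+\frac{N_j+1}2\Bigr)=4.5(n-k)+\frac{k-1}2=4.5n-4k-\frac12. \tag{4}$$

#### 3.1.2 The Cost of One Layer

The XOR gates of a layer have to compute the differences and to pass the offsets to higher layers. A circuit may also recover a combination of the passed values, by adding two nodes whose higher parts cancel. The following model allows for all three operations.

Let $T$ be a rooted tree of $N\ge0$ adders. Let $V$ be the vector space with the $2N+1$ leaves as a basis. Every wire is the sum of the leaves below it. A *program* for $T$ consists of the following.

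- A subspace $U\subseteq V$ that contains at least one wire of every adder.
- A list of vectors, called *entries*, with repetitions allowed. It begins with the leaves, and it contains the root and two distinct differences of every adder.

Each entry after the leaves is obtained in one of two specified ways. It is either a *sum* of two earlier entries, its *operands*, or a *recall*: a linear combination of earlier entries that lie in $U$. The *cost* of the program is the number of entries after the leaves, plus $\dim U$.

An entry is *clean* if it is a leaf or a sum with clean operands. The program is *clean* if two distinct differences of every adder occur as clean entries.

**Lemma 4.** *A clean program for $T$ has cost at least $3.5N$. An arbitrary program for $T$ has cost at least $3.2N$.*

*Proof.* Call a leaf *idle* if it is not an operand of any sum. We define a constant $\theta$ and assign values to leaves. A leaf outside $U$ always has value $0$.

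- For the first claim, $\theta=1/2$, and a leaf in $U$ has value $1/2$.
- For the second claim, $\theta=1/5$, and a leaf in $U$ has value $2/5$ if it is idle and $1/5$ otherwise.

We prove by induction on $N$ that

$$\text{cost}\ \ge\ (3+\theta)N+\sum_{\text{leaves }\ell}\operatorname{val}(\ell). \tag{5}$$

For $N=0$, the term $\dim U$ covers the value of the only leaf. Let $N\ge1$. For the first claim, reorder the list so that the clean entries come first; this keeps the program valid.

Choose an adder whose three inputs $x,y,z$ are leaves. Put $s=x+y+z$ and $L=\langle x,y,z\rangle$. We use the following notation.

- The number of entries in $L$ is $5+\sigma$, where $\sigma\ge0$.
- $E$ is the set of vectors of $L$ that take part in some sum, as an operand or as the result, together with two entries outside $L$.
- $R$ is the set of vectors of $L\cap U$ that occur as entries.
- $m=\dim(U\cap L)$. Since $U$ contains a wire of the chosen adder, $m\ge1$.
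- $t=\operatorname{val}(x)+\operatorname{val}(y)+\operatorname{val}(z)$. At most $m$ of these leaves lie in $U$, so $t\le m/2$.

*Claim. If $s$ is not an entry, then $s\in\langle E\cup R\rangle$. If, in addition, the program is clean, then $s\in\langle E\rangle$.*

Indeed, $s$ is not the root, so it enters another adder. Any two differences of that adder include one of the form $s+b$, where $b$ is a nonempty sum of leaves other than $x,y,z$.

Suppose that $s\notin\langle E\cup R\rangle$. Take a linear functional $\varphi$ with $\varphi(s)=1$ that vanishes on $E\cup R$ and on all leaves other than $x,y,z$. By induction along the list, $\varphi$ vanishes on every entry outside $L$: the entries from which it is formed lie outside $L$, in $E$, or in $R$. This contradicts $\varphi(s+b)=1$. For a clean program, apply the same argument to the clean entries, with $E$ in place of $E\cup R$. The claim follows.

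*Removing the adder.* Call a two-dimensional subspace of $L$ a *plane* if it does not contain $s$. There are four planes, and each vector of $L\setminus\{0,s\}$ lies in exactly two of them. Given a plane $K$, let $\pi$ be the projection of $V$ with kernel $K$ that fixes $s$ and all leaves other than $x,y,z$. We construct a program for the tree with $N-1$ adders in which $s$ is a leaf.

Its subspace is $U'=\pi(U)$. To obtain its list, first replace all entries in $L$ by the single leaf $s$. Next, form a graph on the entries outside $L$. Join two of them whenever they take part in a sum whose third member lies in $K$. Entries in one component have the same image under $\pi$. Keep the earliest entry of each component, use it in place of the others, and apply $\pi$.

If a kept sum has an operand in $L$, then this operand is outside $K$, since otherwise the sum would be joined to an earlier entry. So this operand becomes $s$, and the sum remains valid. Recalls also remain valid. All wires and differences of the remaining adders are fixed by $\pi$. Hence we obtain a program. In the setting of the first claim it is clean, because a component containing a clean entry begins with one.

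Label each edge of the graph by the sum of its endpoints. The labels form the set $E\cap K$, and the labels of a spanning forest span them all. So at least $\dim\langle E\cap K\rangle$ entries outside $L$ are deleted. The cost therefore drops by at least $2+\delta$, where

$$\delta=\sigma+\dim\langle E\cap K\rangle+\dim(U\cap K).$$

No surviving leaf loses value. A leaf in $U$ lies in $U'$, and an idle leaf is isolated in the graph and so stays idle. The new leaf $s$ lies in $U'$ if $U\cap L\not\subseteq K$. It is idle if $E\subseteq K$.

To prove (5), it thus suffices to choose $K$ so that

$$\delta\ \ge\ 1+\theta+t-\operatorname{val}(s), \tag{6}$$

where $\operatorname{val}(s)$ refers to the new program.

*Case 1: $s$ is an entry, or $s\in\langle E\rangle$.* By the claim, this case covers all clean programs. Call a plane $K$ *good* if $\sigma+\dim\langle E\cap K\rangle\ge1$.

At least three planes are good. If $s$ is an entry, this holds because $\sigma\ge1$. Otherwise, suppose that two planes contain no nonzero vector of $E$. Their union covers all of $L$ except $s$ and one other vector. Since $s\notin E$, this contradicts $s\in\langle E\rangle$.

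Choose a good plane $K$. If $U\cap L$ is spanned by a single leaf, choose one that contains this leaf.

- If $U\cap L\subseteq K$, then $\delta\ge1+m\ge1+\theta+t$, and (6) holds.
- Otherwise, $\delta\ge m$ and $\operatorname{val}(s)\ge\theta$, so we need $m\ge1+t$. For $m\ge2$, this follows from $t\le m/2$. For $m=1$, our choice of $K$ implies $t=0$.

In the remaining cases, $\theta=1/5$, the vector $s$ is not an entry, and $s\notin\langle E\rangle$.

*Case 2: $m=3$.* Here $t\le6/5$, and $\dim(U\cap K)=2$ for every plane $K$. If $E$ contains a nonzero vector, take a plane through it. Then $\delta\ge3$, which implies (6). Otherwise, take any plane. Then $\delta\ge2$ and $\operatorname{val}(s)=2/5$, and the right side of (6) is at most $6/5+6/5-2/5=2$.

*Case 3: $m\le2$.* Here $t\le4/5$, so $\delta\ge2$ suffices. Put

$$B=\bigl(E\cup(U\cap L)\bigr)\setminus\{0,s\}.$$

If two vectors of $B$ span a plane, this plane has $\delta\ge2$. Otherwise, $B\subseteq\{z,z+s\}$ after renaming $x,y,z$. Since $s\in\langle E\cup R\rangle$ and $s\notin E\cup R$, we have $B=\{z,z+s\}$.

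As $s\notin\langle E\rangle$, some $v\in B$ lies outside $E$, and hence in $U$. Take a plane $K$ through $v+s$. Then $\delta\ge\sigma+1$, and we are done unless $\sigma=0$. Also $E\subseteq K$ and $v\notin K$, so $\operatorname{val}(s)=2/5$.

Let $\sigma=0$, and consider the first entry equal to $x+z$ or $y+z$. It lies neither in $U$ nor in $E$, so it is a sum of two earlier entries in $L$. One of these involves $z$, and it can only be the leaf $z$. Hence $z$ is not idle. Since $x,y\notin U$, we get $t\le1/5$. The right side of (6) is then at most $6/5+1/5-2/5=1\le\delta$. ∎

#### 3.1.3 Lower Bounds

*Proof of Theorem 3.* Take an AND-minimal circuit and the network given by Theorem 1.

The inputs and the AND gates are linearly independent as functions. Otherwise, one AND gate would be a linear combination of the inputs and earlier AND gates, and could be replaced by XOR gates. Each AND gate equals its carry plus a wire of its layer. So the inputs and the carries form another basis of the same space. This space is therefore the direct sum of $V_0,\dotsc,V_{k-1}$, where $V_j$ has the leaves of layer $j$ as a basis.

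The *level* of a node is the largest $j$ for which its $V_j$-component is nonzero. The zero function has level $-1$. An AND gate of layer $j$ has level $j+1$.

*Charge* each XOR gate to the smallest of the levels of its two operands and its result. Let $X_j$ be the number of gates charged to $j$. The largest of the three levels occurs at least twice, so a gate charged to $j$ has one of three types:

- (a) both operands and the result have level $j$;
- (b) one operand has level $j$, while the other operand and the result have a higher level;
- (c) the result has level $j$, and both operands have a higher level.

*A program for layer $j$.* Fix $j\le k-2$. We associate with each node of level $j$ an entry equal to its $V_j$-component. Inputs and AND gates of level $j$ give the leaves. Each gate of type (a) or (c) gives a new entry, in topological order. Any other XOR gate of level $j$ has one operand of level $j$ and one of lower level, and it shares the entry of the former.

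Let $U$ be spanned by the entries of the level-$j$ operands of the gates of type (b). Then the number of entries after the leaves, plus $\dim U$, is at most $X_j$. The list contains the root $w_j$ and, by Theorem 1, two differences of every adder. Gates of type (a) give sums. It remains to check the recalls and the condition on $U$.

Let $H$ be the span of the AND gates of layers $j$ and higher. It is a complement of $V_0+\dotsb+V_j$. Let $\rho$ be the projection onto $V_j$ with kernel $V_0+\dotsb+V_{j-1}+H$.

For every node $f$ of level above $j$, the vector $\rho(f)$ is a linear combination of those generators of $U$ that come from gates up to and including $f$. This follows by induction along the circuit. If $f$ is an AND gate, then $\rho(f)=0$. If $f$ is an XOR gate, then an operand of level below $j$ contributes $0$, an operand of level $j$ contributes a generator, and an operand of higher level is covered by the induction hypothesis. In particular, gates of type (c) give recalls.

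The output $w_{j+1}$ and the operands of the AND gates of layer $j+1$ are nodes of level $j+1$. They span $V_{j+1}$, because the sum and two differences of an adder span its three inputs. Hence $\rho(c)\in U$ for every carry $c$ of layer $j$. If $o$ is the corresponding offset, then $c+o\in H$, so $o=\rho(c)\in U$.

We have constructed a program of cost at most $X_j$. By Lemma 4, $X_j\ge3.2N_j$. Summing over $j$ and adding the $n-k$ AND gates proves part 2.

*Minimum AND depth.* Expand an element of $V_{j+1}$ in the basis of inputs and AND gates. It involves no AND gate of a layer above $j$. It involves an AND gate of layer $j$ exactly when it involves the carry of that gate. For a node, every AND gate in this expansion has a path to the node.

Each input of an adder occurs in at least one of any two of its differences. Thus every AND gate of layer $j<k-2$ has a path to an AND gate of layer $j+1$. Likewise, every AND gate of layer $j>0$ is reachable from one of layer $j-1$.

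Now assume that the AND depth is $k-1$. If an AND gate of layer $i\ge j$ had a path to a different AND gate of layer $j$, this path would extend to one with at least $(i+1)+(k-1-j)\ge k$ AND gates. So all ancestors of an AND gate of layer $j$ have level at most $j$. None of them is a gate of type (c) charged to $j$, and hence the program for layer $j$ is clean.

By Lemma 4, $X_j\ge3.5N_j$. Since $N_j$ is odd, $X_j\ge3N_j+(N_j+1)/2$. Adding the AND gates gives exactly the sum in (4), which proves part 1. ∎

### 3.2 Modulo-5 Function

Modulo 5, weight $4$ equals weight $-1$. The carries of layer 1 can therefore be negated and returned to layer 0. Offsets then travel in both directions between the two layers, and one XOR gate can correct an offset in each direction.

**Theorem 5.** *For all $n$ and $r$, $\;\operatorname{size}(\operatorname{MOD}_n^{5,r})\le 13n/3+O(1)$.*

*Proof.* We use a chain of identical blocks. The state passed between blocks is a triple of bits $(a,q,h)$. It represents the residue of $a+b+2q$ modulo 5, where $b=h\oplus q$. The bit $b$ itself is not computed.

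A block reads the state and three inputs $x,y,z$. It computes the new state $(a',q',h')$ with the following 13 gates, read row by row:

$$
\begin{array}{llll}
d_0=x\oplus y, & e_0=x\oplus z, & s=d_0\oplus z, & h_0=d_0\lor e_0,\\
t=s\oplus q, & & & \\
d_1=t\oplus h, & e_1=s\oplus a, & a'=d_1\oplus a, & h_1=d_1\land e_1,\\
d_2=h_0\oplus h_1, & e_2=t\oplus h_0, & q'=d_2\oplus q, & h'=\lnot(d_2\lor e_2).
\end{array}
$$

The first row is an adder on $x,y,z$. If $c_0$ is its carry, then $h_0=c_0\oplus s$ by (1).

In the third row, $d_1=s\oplus b$. So this row is an adder on $s,b,a$ with sum $a'$. If $c_1$ is its carry, then $h_1=(s\oplus b)\land(s\oplus a)=c_1\oplus s$.

In the last row, $d_2=c_0\oplus c_1$ and $e_2=c_0\oplus q$. So this row is an adder on $c_0,c_1,q$ with sum $q'$. If $c_2$ is its carry, then $b'=h'\oplus q'=1-c_2$ by (1).

Altogether,

$$(a+b+2q)+x+y+z=a'+2q'+4c_2\equiv(a'+b'+2q')-1\pmod5. \tag{7}$$

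Pad the input with at most two zeros, start from the zero state, and apply $\lceil n/3\rceil$ blocks. By (7), the final state represents $x_1+\dotsb+x_n+\lceil n/3\rceil$ modulo 5. The output is a function of these three bits and takes $O(1)$ further gates. ∎

The saving comes from the gate $t$, which serves both $d_1$ and $e_2$.

## 4 Further Directions

Without the assumption on AND depth, the constant for AND-minimal circuits lies between $4.2$ and $4.5$. Our proof shows that going below $4.5$ would require computing differences of one layer by cancelling values from higher layers. We do not know whether this can help.

For $n\ne2^k-1$, the known AND-minimal circuits contain half adders, and the maps $A_\eta$ in the proof of Theorem 1 are no longer square. The same obstacle appears when a few extra AND gates are allowed. A version of Theorem 1 that tolerates $o(n)$ extra AND gates would address both cases. It would also be interesting to go below $4.5n$ for counting modulo 7.

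## A The Block for the Modulo-5 Function

The following code lets the reader test (7) on all 64 assignments. The proof of Theorem 5 does not rely on it.

```python
from itertools import product

def value(a, q, h):
    return a + (h ^ q) + 2 * q

for a, q, h, x, y, z in product(range(2), repeat=6):
    d0 = x ^ y;   e0 = x ^ z;   s = d0 ^ z;    h0 = d0 | e0
    t = s ^ q
    d1 = t ^ h;   e1 = s ^ a;   na = d1 ^ a;   h1 = d1 & e1
    d2 = h0 ^ h1; e2 = t ^ h0;  nq = d2 ^ q;   nh = 1 - (d2 | e2)
    assert (value(a, q, h) + x + y + z + 1 - value(na, nq, nh)) % 5 == 0
```
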